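# The Price of Retraining Experts in Stacked Generalization: Gates and Linear Combiners under Label Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** Stacked generalization applies its combiner to experts that have been retrained on the whole sample. We study the minimax excess squared error over the best combiner in a class, in the worst case over the experts. There are three classes and n i.i.d. examples, and one known class has conditional probability at least c everywhere. For every class of gates (combiners that choose one of M experts from a countably valued descriptor), we determine this price up to a logarithmic factor. For a fixed nontrivial class and fixed 0 < c ≤ 1/4, only three orders occur: n^{-1/2}, n^{-1/4} and 1. The first holds exactly when the class has finite Littlestone dimension. For linear combinations of M ≥ 3 experts, with unbounded weights summing to one, the price is of exact order min(1, M^{1/2}(cn)^{-1/4}). Non-negative weights bring it down to O(M ln n/√(cn)).

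## 1 Introduction

In stacked generalization [1, 2], a combiner is fitted to out-of-sample predictions of several experts, which are then retrained on all the data. Guermeur and Gallinari [3] applied this scheme to protein secondary structure. A convex combination did better than an unconstrained one, which did better than a neural network. They attributed the last result to the change in the experts caused by retraining. They advised against complex combiners unless the experts are stable or the full leave-one-out scheme is used. This raises a question: which notion of complexity decides whether a combiner withstands retraining?

The known results that we are aware of do not answer it. For experts fixed in advance, convex, linear and VC-type classes of fixed dimension all have excess error of order at most 1/n, up to a logarithm [4, 5, 6]. General oracle inequalities for cross-validation and stacking compare with experts trained on part of the sample [7, 8]. Guarantees at the full sample size use stability [9] or a special form of the experts [10]. On the negative side, Luo and Barber [11] limit what black-box tests can say about the risk of an algorithm, and Nachum et al. [12] limit the accuracy of cross-validation. Both concern evaluation rather than prediction.

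We show that, for gates, the answer involves online learnability, although the data are i.i.d. The problem is stated in §2. In §3 we characterize the price of every class of gates. In §4 we separate the two linear problems of [3].

## 2 Stacking with Retrained Experts

### 2.1 The Price of a Class of Combiners

The classes 0, 1, 2 are identified with the unit vectors of ℝ³. The sample S consists of n examples drawn independently from P, and (X,Y) is a further one. A *system of experts* is any measurable map

$$A(S,x)=(f_1,\dots,f_M,u).$$

Here f_j is the probability vector predicted at x by expert j after training on S. The *descriptor* u holds any other output, such as confidence scores. It lies in a set U, taken countable to avoid questions of measurability. No stability is assumed.

A *combiner* g maps A(S,x) to a prediction, and its error is Q(g) = E‖g(A(S,X)) − Y‖². The *price* of a class 𝒢 of combiners is

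$$\Delta(\mathcal G)=\sup_A\ \inf_{\hat f}\ \sup_P\Big\{E\|\hat f(S,X)-Y\|^2-\inf_{g\in\mathcal G}Q(g)\Big\}.\tag{1}$$

The first supremum includes the choice of the input space. The predictor f̂ may be randomized and may know A completely. The last supremum is over distributions such that

$$P(Y=0\mid X)\ge c\quad\text{almost surely.}\tag{Hyp. 1}$$

In the protein problem, this would say that no window of residues rules out the coil state. Throughout, 0 ≤ c ≤ 1/4 is known, n exceeds an absolute constant, and

$$m=\max(1,\sqrt{cn}).$$

The signs ≲, ≳ and ≍ hide absolute constants.

### 2.2 Overwriting Labels

To *overwrite* an example is to set its label to 0. Under (Hyp. 1), a few labels can be overwritten almost undetectably, and their true values can then serve for validation.

**Lemma 1:** overwriting k examples, chosen uniformly in an i.i.d. sample of size N ≥ n, changes its law by at most k/m in total variation.

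Proof: see appendix A.

Deliberate corruption of labels was used for model selection in [13]. The lemma is also close in spirit to sample amplification [14].

## 3 Gates

### 3.1 A Dimension with R Rounds

A *gate* is a map h: U → {1,…,M}. As a combiner, it returns f_{h(u)}. Let H be a class of gates.

A *block* of size d ≥ 0 consists of descriptors u_1,…,u_d and, for each i, two distinct experts j_{i,0} and j_{i,1}. A gate *follows* σ ∈ {0,1}^d on this block if h(u_i) = j_{i,σ_i} for all i.

Consider a tree of height R whose internal nodes carry blocks, with one child for each σ. It is *shattered* by H if every path from the root to a leaf is followed by some gate of H. Let V_R = V_R(H) be the supremum of the integers V such that some shattered tree of height R has total block size at least V on every path.

Then V_1 is the Natarajan dimension, which is the VC dimension when M = 2. The supremum V_∞ of the V_R is the Littlestone dimension [15, 16]. Directly from the definition,

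$$\min(R,V_\infty)\le V_R\le\min(RV_1,V_\infty).\tag{2}$$

Similar trees, with prescribed block sizes, appear in universal learning [17].

**Theorem 1:** under (Hyp. 1), every class H with at least two gates satisfies

$$\Psi\ \lesssim\ \Delta(H)\ \lesssim\ \Psi\,\ln\frac{eM}{\Psi},\qquad\text{where}\quad\Psi=\max_{R\ge1}\ \min\Big(\frac1R,\frac{V_R}{m}\Big).$$

Proof: see appendices A and B.

By (2), there are three cases.

- If V_∞ is finite, then 1/m ≤ Ψ ≤ V_∞/m.
- If V_1 is finite and V_∞ is infinite, then 1/(2√m) ≤ Ψ ≤ √(V_1/m).
- If V_1 is infinite, then Ψ = 1.

For c = 0 we always have Ψ = 1, so the noise hypothesis cannot be dropped.

As an example, take u = (u_0,u′) ∈ ℚ × ℚ^p and the perceptrons that choose between two experts according to whether ⟨w,u′⟩ ≥ u_0. One block can bisect the ranges of all p weights, so V_R ≥ Rp. Since V_1 ≤ p+1, we get Ψ ≍ min(1, √(p/m)). A single threshold on a confidence score already falls in the second case.

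### 3.2 An Algorithm

Fix integers R ≥ 1 and 1 ≤ k ≤ n. A *batch* is a list of k outputs of A. A *strategy* receives R batches in turn and, after seeing each one in full, gives k probability vectors. A set of K strategies *covers* 𝒢 if, for every sequence of R batches and every g ∈ 𝒢, one of the strategies predicts exactly as g does throughout.

Given a cover, we predict at x as follows. Insert x, with its unknown label, at a uniform position in S, and call the result D_0. Let I_1 be a uniform ordered list of k distinct positions, conditioned to contain that of x. Let I_2, I_3,… be independent uniform lists of k distinct positions. Draw T uniformly in {1,…,R}.

> **For** t = 1,…,T:
> - Overwrite the positions I_t of D_{t−1}, which gives D_t.
> - Let batch t consist of the outputs A(D_t∖i, X_i), i ∈ I_t, with the labels that these positions have in D_{t−1}.
>
> Give equal weights to the strategies.
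>
> **For** t = T,…,1:
> - For each item of batch t, predict the weighted mean of the strategies. If the item is x and t = 1, return this prediction. Otherwise multiply each weight by exp(−loss/4) and normalize.
> - At the end of the batch, replace the weight vector w by (Rw + uniform)/(R+1).

The label of x is never used. The mixing step is the fixed-share update of [18].

**Proposition 1:** under (Hyp. 1), if Rk ≥ m, the error of this algorithm exceeds inf_{g∈𝒢} Q(g) by at most

$$\frac{2(k-1)+8\ln(3KR)}{m}.$$

The size of the cover is controlled by the next lemma. It interpolates between the Sauer lemma, in the multiclass form of [19], and the online covering lemma of [20]. Put $\nu=\binom M2$ and $\Phi(N,V)=\sum_{i\le V}\binom Ni\nu^i$.

**Lemma 2:** if V_R(H) ≤ V, then H is covered by Φ(Rk,V) strategies.

Proofs: see appendix A.

### 3.3 A Hard Family of Distributions

The lower bounds come from distributions that reveal their parameters in R successive stages. All the stages can take place within the ordinary fluctuation of the number of nonzero labels. One i.i.d. sample then behaves like a random round of an online game.

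**Proposition 2:** let R, d ≥ 1 and Rd ≤ 4m. There are a finite input space and a random parameter s that determines a distribution P_s satisfying (Hyp. 1) and bits b_{r,i} (r ≤ R, i ≤ d). There are also disjoint sets F_{r,i} of pairs (S,x), such that the following hold when the data are drawn from P_s.

(a) On F_{r,i}, all the bits b_{r′,i′} with r′ < r are determined by S.

(b) Let f̄ = E[Y | S,X]. Let f* equal E[Y | S,X,b_{r,i}] on F_{r,i}, and f̄ outside these sets. Then

$$E\|\bar f-Y\|^2-E\|f^*-Y\|^2\ \gtrsim\ \min(1/R,\ Rd/m).$$

Proof: see appendix B.

## 4 Linear Combinations

### 4.1 Unconstrained and Convex Weights

The two classes compared in [3] consist of the combiners Σ v_j f_j subject to

$$\textstyle\sum_j v_j=1,\tag{Pb. 1}$$

$$\textstyle\sum_j v_j=1\quad\text{and}\quad v_j\ge0\quad(1\le j\le M).\tag{Pb. 2}$$

**Theorem 2:** under (Hyp. 1), for M ≥ 3,

$$\Delta(\text{Pb. 1})\asymp\min\Big(1,\sqrt{M/m}\Big),\qquad\Delta(\text{Pb. 2})\lesssim\frac{M\ln(2m)}{m}.$$

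Proof: see appendices A and B.

### 4.2 Discussion

Table 1 compares these results with the classical rates. Retraining separates classes that have the same rate when the experts are fixed.

| Combiners | Fixed experts [4, 5, 6] | Retrained experts |
|---|---|---|
| convex weights | 1/n | at most n^{-1/2} |
| unconstrained weights, M ≥ 3 | 1/n | n^{-1/4} |
| gates with V_∞ finite | 1/n | n^{-1/2} |
| gates with V_1 finite, V_∞ infinite | 1/n | n^{-1/4} |

Table 1. Worst-case excess error for a fixed class and fixed c > 0, up to logarithmic factors.

What helps in (Pb. 2) is that the weights are bounded. Suppose that the outputs of a class are W-Lipschitz, with W ≥ 1, in a parameter from the unit ball of ℝ^p. Project them on the simplex and apply Proposition 1, with k = 1, to a net of precision 1/m. The price is then O(p ln(2Wm)/m). Accordingly, our lower bound for (Pb. 1) uses exponentially large weights.

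Leave-one-out stacking does not attain these rates, as a parity example of a classical kind shows. Let the labels be fair coins on {0,1}, independent of X. The first expert predicts (1/2,1/2,0) and has error 1/2. The second predicts the parity of its training labels and has error 1. When the parity of S is even, all leave-one-out predictions of the second expert are correct, and least squares gives it all the weight. The excess error is therefore at least 1/4 for every n.

## 5 Conclusion

Under (Hyp. 1), the sequence V_R determines the price of a class of gates up to a logarithm. For fixed c > 0, a finite Natarajan dimension is necessary and sufficient for the price to vanish. A finite Littlestone dimension is necessary and sufficient for it to be o(n^{-1/4}).

These are worst-case statements, and they do not by themselves account for the measurements in [3]. Our predictors retrain the experts for each test input, and the covers can be very large. In the lower bounds, classes 1 and 2 sometimes have conditional probability zero. We do not know whether the same rates hold when all three probabilities are bounded below.

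## Appendix A: Proofs of the upper bounds

Predicting the zero vector has error 1, so every price is at most 1.

### Proof of Lemma 1

We may assume 1 ≤ k < m, so that m² = cn. Put ξ_i = 1{Y_i = 0}/P(Y = 0 | X_i). These variables are independent, with Eξ_i = 1 and Eξ_i² ≤ 1/c. With respect to P^N, the overwritten sample has density

$$q_{N,k}=\binom Nk^{-1}\sum_{|I|=k}\ \prod_{i\in I}\xi_i.\tag{3}$$

Let I and I′ be independent uniform k-subsets. A given j-subset lies in I′ with probability at most (k/N)^j. Expanding the power over the subsets of I ∩ I′ gives

$$Eq_{N,k}^2\le E(1+1/c)^{|I\cap I'|}\le\sum_j\binom kj\Big(\frac{k}{cN}\Big)^j\le e^{k^2/m^2}\le1+\frac{2k^2}{m^2}.$$

Hence ½E|q_{N,k} − 1| ≤ k/m. ∎

### Proof of Proposition 1

Fix g ∈ 𝒢. The proof has three steps.

**1) Reduction to the last batch.** The experiment can equivalently be generated as follows. Draw D_0 from P^{n+1}, draw all the lists I_t uniformly and independently, and take as test example a uniform member of I_1. Let the algorithm run through the whole of batch 1, including the final mixing. Its error is then its expected mean loss on that batch.

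The expected mean loss of g on batch 1 is its error when k−1 uniformly chosen training labels are overwritten. Losses lie in [0,2], so by Lemma 1 this is at most Q(g) + 2(k−1)/m. It remains to bound Eϱ/k, where ϱ is the total loss of the algorithm on batch 1 minus that of g.

**2) A potential.** Between batches, let φ be the maximum of −ln w(e) over the strategies e that have agreed with g so far. Such strategies exist by the covering property, and their set only shrinks. Initially φ = ln K. The mixing step ensures 0 ≤ φ ≤ ln(K(R+1)).

The map a ↦ exp(−‖a−y‖²/4) is concave on the simplex, because ‖a−y‖² ≤ 2 there. At each item, −ln w(e) therefore increases by at most a quarter of the loss of e minus the loss of the algorithm. Mixing increases it by at most ln(1+1/R) ≤ 1/R. For batch 1 this gives

$$\varrho/4\le\varphi_{\rm before}-\varphi_{\rm after}+1/R.\tag{4}$$

**3) Telescoping.** Let J_t = E[φ_after | T = t] and J_0 = ln K. When T = t, the variable φ_before is a function of (D_1,I_2,…,I_t). The same function, evaluated at (D_0,I_1,…,I_{t−1}), has mean J_{t−1}. In both cases the lists are independent of the data argument. Lemma 1 thus yields

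$$E[\varphi_{\rm before}\mid T=t]\le J_{t-1}+\frac km\ln(K(R+1)).$$

Average (4) over t, and use J_R ≥ 0 and Rk ≥ m:

$$\frac{E\varrho}{k}\le\frac{4(1+\ln K)}{Rk}+\frac{4\ln(K(R+1))}{m}\le\frac{8\ln(3KR)}m.\qquad∎$$

### Proof of Lemma 2

We use the following result of [19]: a subset of {1,…,M}^k with Natarajan dimension at most V has at most Φ(k,V) elements.

Our strategies will look only at descriptors, choose an expert for each item, and return its prediction. We argue by induction on R. For R = 0 one strategy suffices, and we put V_0 = 0.

Fix a first batch. For each pattern τ of choices that H realizes on it, let H_τ be the class of gates with that pattern. Consider the patterns such that V_{R−1}(H_τ) ≥ j. If they shatter a block of size i, we can place that block at a root and attach a shattered tree of total size at least j to each child. Thus i + j ≤ V, and there are at most Φ(k,V−j) such patterns.

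By induction, the classes H_τ have covers for the remaining batches whose total size is at most

$$\sum_\tau\Phi\big((R-1)k,V_{R-1}(H_\tau)\big)\le\sum_{j\le V}\binom{(R-1)k}{j}\nu^j\,\Phi(k,V-j)=\Phi(Rk,V).$$

The equality is Vandermonde's identity. For each possible first batch, number the pairs (τ, strategy in the cover of H_τ) from 1 to Φ(Rk,V), with repetitions if needed. On seeing the first batch, strategy e plays the e-th pair. These strategies cover H. ∎

### Upper bound in Theorem 1

We have Ψ ≥ 1/m, since V_1 ≥ 1, and we may assume Ψ < 1. Let R be the largest integer with 1/R > Ψ. Then

$$R<m,\qquad 1/R\le2\Psi,\qquad V_R\le\Psi m.$$

Take k = ⌈m/R⌉, so that m ≤ Rk ≤ 2m. Lemma 2 gives a cover with

$$\ln K\le V_R\ln(2e\nu m/V_R)\le\Psi m\ln(eM^2/\Psi).$$

Moreover (k−1)/m ≤ 2Ψ and ln(3R)/m ≤ Ψ ln(3/Ψ). Proposition 1 gives the bound. ∎

### Upper bounds in Theorem 2

For (Pb. 2), take k = 1 and R = ⌈m⌉. Given v, the average of R experts drawn independently from v has expected error at most Q(v) + 1/R (Maurey's argument). It is therefore enough to compete with weights that are multiples of 1/R. There are at most (R+1)^M such combiners, and they form their own cover. Proposition 1 applies.

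For (Pb. 1), we may assume M ≤ m. Take k = ⌈√(Mm)⌉ and N = n+1, and form batch 1 as in §3.2.

**1) The predictor.** We apply the predictor of Forster and Warmuth [5] to each of the three coordinates. Let y ∈ {0,1}^k hold that coordinate of the labels of the batch. Let Π be the orthogonal projector on the span of the M corresponding vectors of expert outputs. For item i, predict

$$p_i=(1-\Pi_{ii})\sum_{j\ne i}\Pi_{ij}y_j,$$

which does not use y_i. Put e = y − Πy and t_i = (1−Π_ii)². Then y_i − p_i = (1−t_i)y_i + √t_i e_i, and the Cauchy–Schwarz inequality gives

$$(y_i-p_i)^2\le(1-t_i)y_i^2+e_i^2\le2\Pi_{ii}+e_i^2.$$

Fix v, and let ℓ_i be its loss on item i. Summed over the three coordinates, the squared residuals are at most Σℓ_i and at most k. Since tr Π ≤ M, the error of our predictor is at most

$$\frac{6M}k+E\min\Big(1,\ \frac1k\sum_{i\in I_1}\ell_i\Big).\tag{5}$$

**2) Change of measure.** The ℓ_i are unbounded, so Lemma 1 does not apply to them directly. For a sample D of size N, define

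$$\omega(D)=1\Big/\max\Big(1,\ \max_i q_{n,k-1}(D\setminus i)\Big).$$

The minimum in (5) is at most ω(D_1)Σℓ_i/k + 1 − ω(D_1).

For a uniform member i of I_1, the sample D_1∖i has density q_{n,k−1} and is independent of the original example i. Hence

$$E[\omega(D_1)\ell_i]\le E\big[\ell_i/q_{n,k-1}(D_1\setminus i)\big]\le Q(v).$$

By (3), q_{n,k−1}(D∖i) ≤ q_{N,k−1}(D)·N/(N−k+1). It follows that

$$1-\omega\le k/N+(q_{N,k-1}-1)_+.$$

By Lemma 1, the mean of 1−ω is at most 2k/m under P^N, and therefore at most 3k/m under the law of D_1. The excess error is thus at most 6M/k + 3k/m ≤ 12√(M/m). ∎

## Appendix B: Proofs of the lower bounds

### Proof of Proposition 2

Put L = Rd, δ = 1/(6L) and κ = (5/12)e^{−8}. By the Gilbert–Varshamov bound, there is an absolute κ′ > 0 such that, for every d, some binary linear code of length d has codimension at most κd and minimum distance greater than κ′d. When κ′d < 1, the whole space will do. Fix such a code, and an absolute integer C ≥ 1 such that

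$$\sum_{j\ge1}4e^{-jC/6}/\kappa'\le1/2.\tag{6}$$

The proof has five steps.

**1) The distributions.** A *layer* is a pair l = (r,i), and r is its *stage*. Each layer of stage r has 2B_r *keys* of its own, half marked 0 and half marked 1. The numbers B_r are chosen in step 2.

Independently for each stage, draw a uniform codeword (b_{r,1},…,b_{r,d}). In each layer l, draw a uniform *true key* among those marked b_l. The parameter s is the list of true keys.

An input x assigns a symbol 0, 1 or 2 to every key. Let μ be the law under which the symbols are independent, with probabilities 1−2δ, δ, δ. Label 0 is always *allowed*. A label y ∈ {1,2} is allowed at x if no true key has symbol y. With (α_0,α_1,α_2) = (4c,2,1), set

$$P_s(x,y)=\mu(x)\,\alpha_y\,1\{y\text{ is allowed at }x\}/Z,\qquad Z=4c+3(1-\delta)^L\in[5/2,4].$$

The constant Z does not depend on s. (Hyp. 1) holds because 4c/(4c+3) ≥ c.

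A key *survives* S if no example of S with a label y ≠ 0 gives it the symbol y. Two facts follow from the form of P_s.

- Given S, the parameter is uniform among the lists of surviving keys whose marks form a codeword in every stage.
- Let G be the number of nonzero labels in S. Given s and the labels, the false keys survive independently, each with probability π = (1−δ)^G.

**2) Placing the stages.** The variable G is binomial, with mean at least 0.6n and variance at most 1.6m². Its law does not depend on s or on the B_r. By Chebyshev's inequality, it lies in J = [EG−2m, EG+2m] with probability at least 1/2. For n large, min J ≥ n/2.

Given g ≥ min J, put g_r = g + (r−1)CL and W_r = [g_r, g_r+L). The interval J is covered by the sets W_1 ∪ … ∪ W_R corresponding to at most C + 4m/(RL) values of g. We can therefore fix g so that

$$\Pr(G\in W_1\cup\dots\cup W_R)\gtrsim\min(1,RL/m).\tag{7}$$

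Let B_r = ⌈(1−δ)^{−g_r}⌉. For G ∈ W_r we have

$$5/6\le B_r\pi\le2,\qquad B_{r-j}\pi\le2e^{-jC/6},\qquad\pi\le e^{-n/(12L)}\le1/2.\tag{8}$$

The last inequality holds for n large, since L ≤ 4√n.

**3) Earlier stages are known.** Condition on s and on the labels, with G ∈ W_r. By (8) and Markov's inequality, stage r−j has more than κ′d false survivors with probability at most 4e^{−jC/6}/κ′.

By (6), with probability at least 1/2 every earlier stage has at most d + κ′d survivors in all. We then call S *clear*. In that case, at most κ′d layers of each earlier stage have several survivors. The minimum distance of the code shows that S determines all earlier codewords.

**4) Many current bits are unknown.** A layer of stage r is *tied* if it has exactly two survivors, one with each mark. By (8), this has probability

$$B_r\pi(1-\pi)^{2B_r-2}\ge\tfrac56e^{-8}=2\kappa.$$

A tied layer is *free* if some codeword equals 1 there and vanishes outside the tied layers. If t layers are tied, the codewords supported on them form a space of dimension at least t − κd. At least t − κd layers are then free. The expected number of free layers is thus at least κd.

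A layer is *ready* if G ∈ W_r for its stage r, the layer is free, and S is clear. This depends only on S. Under the conditioning of step 3, the survivors of different stages are independent. With (7), we obtain

$$E[\text{number of ready layers}]\gtrsim d\,\min(1,RL/m).\tag{9}$$

Let l be ready. Adding the codeword that makes it free exchanges the two survivors in certain tied layers. This preserves the posterior law of s, flips b_l, and changes no key outside the tied layers. Given S, the bit b_l is therefore uniform and independent of the true keys outside the tied layers of stage r.

**5) The value of one bit.** Let F_l be the set of pairs (S,x) such that:

- l is ready;
- x gives the symbol 1 to the survivor of l marked 0;
- x gives the symbol 0 to every other survivor of the tied layers of that stage.

These sets are disjoint, and (a) holds by step 3.

Fix S with l ready. The conditions on x have μ-probability at least δ(1−4δL) = δ/3. For y = 1, 2, let ρ_y(x) be the probability, under the posterior given S, that no true key outside the tied layers has symbol y in x. A union bound gives E_μ(1−ρ_y) ≤ δL, so E_μ[ρ_1²ρ_2] ≥ 1 − 3δL = 1/2. The ρ_y do not involve the coordinates of x that define F_l. Hence

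$$E_\mu[1_{F_l}\,\rho_1^2\rho_2]\ge\delta/6.\tag{10}$$

By step 4, for (S,x) ∈ F_l and y = 0, 1, 2, the probabilities Pr(X = x, Y = y, b_l = b | S) are

$$\frac{\mu(x)}{2Z}\,(4c,\ 2\rho_1b,\ \rho_2).$$

Put a = 2ρ_1 ≤ 2 and a′ = 4c + ρ_2 ≤ 2. Knowing b_l cannot increase the optimal squared error in any coordinate. In the coordinate of class 1, it reduces the contribution of x by μ(x)/(2Z) times

$$\frac{2aa'}{a+2a'}-\frac{aa'}{a+a'}=\frac{a^2a'}{(a+a')(a+2a')}\ge\frac{\rho_1^2\rho_2}{6}.$$

These terms are read as zero when a = a′ = 0. By (10), each ready layer contributes at least δ/288. Multiplying by (9), and using dδ = 1/(6R), proves (b). ∎

On average over s, no predictor has a smaller error than f̄. To bound a price from below, it is therefore enough to build one system of experts from which, for each s, some combiner of the class reproduces f*. On F_l we write φ_b = E[Y | S,X,b_l = b]. Conditional means on null events are taken to be arbitrary probability vectors.

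### Lower bound in Theorem 1

Fix R, and put

$$V=\min(V_R,\lceil m\rceil),\qquad d=\lceil V/(2R)\rceil,\qquad R'=\lceil V/(2d)\rceil\le R.$$

Take a shattered tree of height R with total size at least V on every path. Cut each of its blocks into successive blocks of size d. Discard the remaining descriptors, fixing their bits to 0. Each path loses at most R(d−1) ≤ V/2 descriptors. After truncation, we obtain a shattered tree of height R′ in which all blocks have size d. Moreover V/2 ≤ R′d ≤ 3m.

Apply Proposition 2 to R′ and d. Outside the sets F_{r,i}, let every expert output f̄, with an arbitrary descriptor.

On F_{r,i}, the sample determines the bits of the earlier stages, and hence a node of the tree. The system outputs the i-th descriptor of the block at that node. The two experts j_{i,0} and j_{i,1} attached to it output φ_0 and φ_1, and the others output f̄.

For each s, some gate of H follows the path given by the bits of s, and this gate returns f*. Thus

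$$\Delta(H)\gtrsim\min(1/R',\,R'd/m)\ge\tfrac12\min(1/R,\,V_R/m).$$

Maximizing over R completes the proof. ∎

### Lower bound in Theorem 2

Apply Proposition 2 with d = min(M−2, ⌈m⌉) and R = ⌈√(m/d)⌉. Then Rd ≤ 4m and R²d ≥ m. The gain in (b) is therefore at least of order 1/R, and 1/R ≳ min(1, √(M/m)).

We store the bits in the digits of the weights. For β ≥ 2, put Γ = 4β^R and z_i = Σ_r β^{−r}b_{r,i}. Let

$$v_i=\Gamma z_i\ \ (i\le d),\qquad v_{d+1}=\Gamma,\qquad v_{d+2}=1-\sum_{j\le d+1}v_j,$$

and let any other weights be zero.

Outside the sets F_{r,i}, all experts output f̄. On F_{r,i}, the number z̄ = Σ_{r′<r} β^{−r′}b_{r′,i} is determined by S. There, expert j outputs (φ_0+φ_1)/2 + t_j(φ_1−φ_0), where

$$t_i=\beta^r/\Gamma,\qquad t_{d+1}=-(\beta^r\bar z+\tfrac12)/\Gamma,\qquad t_j=0\ \text{ otherwise.}$$

Since |t_j| ≤ 1/2, these outputs are probability vectors. Their combination is

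$$\varphi_0+\beta^r(z_i-\bar z)(\varphi_1-\varphi_0),\qquad\text{with}\quad|\beta^r(z_i-\bar z)-b_{r,i}|\le\frac1{\beta-1}.$$

It converges uniformly to f* as β → ∞. The price (1) is a supremum over systems of experts, so Δ(Pb. 1) ≳ min(1, √(M/m)). ∎
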